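# Dynamic Panel Nested Logit Models: Generic Absence of Moment Conditions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dano, Honoré and Weidner (2026) eliminate the fixed effects from the dynamic multinomial logit model with three periods, and ask whether independence of irrelevant alternatives can be dropped. For the nested logit it cannot. Under an explicit generic condition, and however weak the nesting, no panel length yields a nonzero moment condition free of the fixed effects. We then measure the cost in a leading case with $Q\ge3$ alternatives: an outside option, one nest, positive habit effects and bounded continuous prices. We impose no smoothness on the dependence of the fixed effects on prices. With three periods and a standard support condition, the minimax rate is exactly $n^{-1/(Q+1)}$ for habit measured in money, and exactly $n^{-3/(4Q+1)}$ for the nesting parameter. For any fixed number of periods, the exponent is below $1/2$ and at most of order $1/Q$.

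## 1 Introduction

Repeated choices are persistent both because tastes differ across agents and because past choices affect current utility. A fixed effects analysis tries to separate the two without modelling tastes. Dano, Honoré and Weidner (2026), henceforth DHW, do this for the multinomial logit. They permute outcomes across periods to obtain exact moment conditions, which need only three periods after the initial condition and permit root-$n$ estimation with any number of alternatives. They name independence of irrelevant alternatives (IIA) as the main substantive restriction and leave its removal open. This paper shows how much is lost under the most common relaxation of IIA, the nested logit of McFadden (1978).

One way to remove fixed effects is to condition on a sufficient statistic (Rasch, 1960; Chamberlain, 1980). With a lagged choice and covariates, Honoré and Kyriazidou (2000) also match covariates across periods, which slows convergence. Khan, Ouyang and Tamer (2021) extend matching to multinomial models without IIA and obtain rates that worsen with the number of alternatives. These results describe particular estimators. In the logit case the slow rate turned out to be avoidable, and one might expect the same of a parametric model close to the logit.

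A second way is to look for moment conditions, following Bonhomme (2012). For dynamic logit models this is done by Kitazawa (2022), Honoré and Weidner (2025), Dobronyi et al. (2021), Dano (2023) and DHW. Chamberlain (2010) shows that root-$n$ estimation of a static two-period binary model requires logistic errors. However, Davezies, D'Haultfœuille and Mugnier (2023) find that extra periods restore it for some other distributions. An impossibility result should therefore cover every panel length. Bonhomme, Dano and Graham (2023) give such a result for binary choice with unrestricted feedback. Our covariates are strictly exogenous.

Our first result is that the probabilities of all choice histories in the dynamic nested logit are linearly independent functions of the fixed effects. It holds for every panel length under an explicit generic condition, which requires a nesting parameter below one. The probabilities contain fractional powers, and any linear relation among them must survive a change in the branch of each power. Changing one branch per period isolates a single history. The result also limits the general theorem of DHW, which requires a symmetric sufficient statistic in the static model. The static nested logit has an informative conditional likelihood, but its sufficient statistic is not symmetric.

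Our second result concerns all estimators. We take the habit specification of DHW with positive habit effects, bounded continuous prices, an outside option and one nest of $Q-1$ goods. With three periods, and prices that can be nearly equal across periods, the minimax rate for habit measured in money is $n^{-1/(Q+1)}$. For the nesting parameter it is $n^{-3/(4Q+1)}$. Attaining the latter rate takes a new estimator, in which the third choice supplies a Padé correction for the mismatch between the first two periods. With five alternatives the two rates are $n^{-1/6}$ and $n^{-1/7}$. For any fixed panel length, we show that the exponent is below $1/2$ and at most of order $1/Q$. Like DHW, we allow the distribution of the fixed effects to depend on prices in a nonsmooth way, so these exponents are not directly comparable with those derived under smoothness.

Section 2 sets up the model, Section 3 rules out moment conditions, Section 4 derives the rates, and Section 5 concludes. The appendices prove three inequalities used in Section 4.

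## 2 Nested logit model

We observe $n$ i.i.d. units. Each has an initial choice $Y_0$, covariates $X=(X_1,\dots,X_T)$ and choices $Y=(Y_1,\dots,Y_T)$ from $\{0,1,\dots,J\}$. There are $Q=J+1$ alternatives. The choice $Y_t$ maximizes
$$
U_{qt}=z_t(q,Y_{t-1},X,\theta)+A_q+\varepsilon_{qt}.
$$
The fixed effects $A$ may depend on $W=(Y_0,X)$ in any way.

The alternatives are partitioned into at least two nests $\mathcal N_k$, with parameters $\rho_k\in(0,1]$. The vectors $\varepsilon_t$ are i.i.d. over time and independent of $(W,A)$, with distribution function
$$
\exp\Big\{-\sum_k\Big(\sum_{q\in\mathcal N_k}e^{-\varepsilon_q/\rho_k}\Big)^{\rho_k}\Big\}.
$$
The model of DHW is the case in which every $\rho_k$ equals one.

For $q\in\mathcal N_k$, put $\eta_q=e^{A_q/\rho_k}$ and $\pi_t(q|a)=e^{z_t(q,a,x,\theta)/\rho_k}$. Define the linear forms
$$
L^k_{t,a}(\eta)=\sum_{q\in\mathcal N_k}\pi_t(q|a)\,\eta_q .
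$$
The probability of moving from $a$ to $q\in\mathcal N_k$ is
$$
p_t(q|a)=\frac{\pi_t(q|a)\eta_q}{L^k_{t,a}}\cdot\frac{(L^k_{t,a})^{\rho_k}}{\sum_l (L^l_{t,a})^{\rho_l}}. \tag{1}
$$
A history $y$ has probability $p(y)=\prod_{t=1}^Tp_t(y_t|y_{t-1})$.

## 3 Moment conditions free of fixed effects

### 3.1 Moment condition approach

Fix $w=(y_0,x)$ and the parameters. For a real function $m$ of the history, let
$$
F_m(\eta)=\sum_y m(y)\,p(y).
$$
We call $m$ a *valid moment function* if $F_m\equiv0$. The function $m$ may depend on $w$ and on all parameters, including the $\rho_k$. Since $F_m$ is analytic, it is equivalent to require $F_m=0$ on a nonempty open set.

**Assumption 1** (Distinct inclusive values). For each $t\ge2$ and each $a$, there is a nest $k=k(t,a)$ with $\rho_k<1$ such that $L^k_{t,a}$ is not proportional to $L^k_{s,b}$ whenever $s\ne t$, or $s=t$ and $b<a$.

The assumption holds for Lebesgue-almost every $x$ in both of the following cases, which correspond to the two specifications in DHW.

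* Let $z_t=\gamma_{qa}+x_t'\beta_q$, where $a$ is the lagged choice. It suffices that one nest with $\rho_k<1$ contain goods $q,q'$ such that $\beta_q\ne\beta_{q'}$ and the $Q$ numbers $\gamma_{qa}-\gamma_{q'a}$ are distinct.
* Let $z_t=\gamma_q\mathbf 1\{a=q\}+\beta x_{tq}$ with $\beta\neq0$. It suffices that every nest, except possibly $\{0\}$, have at least two goods, $\rho_k<1$ and positive $\gamma_q$. Take $k(t,a)$ to be the nest of $a$, or any other nest if $a=0$ stands alone.

### 3.2 Changing branches

The following is a standard monodromy argument.

**Lemma 1.** *Let $\Lambda_1,\dots,\Lambda_r$ be nonzero, pairwise nonproportional linear forms with nonnegative coefficients. Let $\nu_j\in\mathbb R$ and $\omega_j=e^{2\pi i\nu_j}$. Suppose that a polynomial $\Phi$ satisfies $\Phi(\eta,\Lambda_1^{\nu_1},\dots,\Lambda_r^{\nu_r})=0$ on a nonempty open subset of the positive orthant. Then, for all integers $n_j$,*
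$$
\Phi(\eta,\omega_1^{n_1}\Lambda_1^{\nu_1},\dots,\omega_r^{n_r}\Lambda_r^{\nu_r})=0
$$
*on the whole orthant. If every $\nu_j$ is irrational, then $\Phi$ is the zero polynomial.*

**Proof.** By analyticity, the original identity holds on the whole orthant. Fix $\eta$, and choose a real vector $v$ for which the numbers $\Lambda_j(v)/\Lambda_j(\eta)$ are nonzero and distinct. The functions $\zeta\mapsto\Lambda_j(\eta+\zeta v)$ then vanish at distinct points $\zeta_j\ne0$. Continue the identity in the complex $\zeta$-plane along a loop based at $0$ that winds $n_j$ times around $\zeta_j$. This multiplies the $j$th power by $\omega_j^{n_j}$.

If the exponents are irrational, $\Phi(\eta,\cdot)$ therefore vanishes on a product of infinite sets. As this holds for every positive $\eta$, we get $\Phi=0$. ∎

The *branch change of $\Lambda$* multiplies the power of every form proportional to $\Lambda$ by the corresponding $\omega$. Clearing denominators in Lemma 1 shows that branch changes also preserve rational identities, provided no denominator becomes identically zero. This cannot happen in (1), because the terms of $\sum_l(L^l_{t,a})^{\rho_l}$ are nonconstant functions of disjoint sets of variables.

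### 3.3 Nonexistence for every panel length

**Theorem 1.** *Let $T\ge1$. Under Assumption 1, the only valid moment function is $m=0$.*

**Proof.** For $T=1$, letting $\eta_q\to\infty$ gives $m(q)=0$. Assumption 1 is inherited by shorter panels. By induction, it is enough to show that for $T\ge2$ a valid $m$ does not depend on $y_T$.

Suppose that it does. Let $\mathbf a=(a_1,\dots,a_{T-1})$ be the lexicographically largest sequence for which $m(\mathbf a,\cdot)$ is not constant. For $t=2,\dots,T$, let $\mathcal M_t$ be the branch change of $L^k_{t,a_{t-1}}$ with $k=k(t,a_{t-1})$, and put $\mathcal D_t=\mathcal M_t-\mathrm{id}$. By Assumption 1, $\mathcal M_t$ alters only the factors $p_t(\cdot|b)$ with $b\ge a_{t-1}$. Applying $\mathcal D_2\cdots\mathcal D_T$ to $F_m=0$ gives
$$
\sum_y m(y)\,p_1(y_1|y_0)\prod_{t=2}^T(\mathcal D_tp_t)(y_t|y_{t-1})=0. \tag{2}
$$

Only histories with $y_t\ge a_t$ for all $t<T$ contribute. If such a history does not begin with $\mathbf a$, then $m$ is constant in its last coordinate. These terms sum to zero over $y_T$, since $\sum_q(\mathcal D_Tp_T)(q|b)=0$. Thus only histories beginning with $\mathbf a$ remain.

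Fix $t\ge2$. Let $a=a_{t-1}$, $k=k(t,a)$ and $\omega=e^{2\pi i\rho_k}\ne1$. Write $I=(L^k_{t,a})^{\rho_k}$ and $I'=\sum_{l\ne k}(L^l_{t,a})^{\rho_l}$. By (1),
$$
(\mathcal D_tp_t)(q|a)=\pm\frac{(\omega-1)II'}{(\omega I+I')(I+I')}\,c_t(q).
$$
For $q\in\mathcal N_k$, the sign is positive and $c_t(q)$ is the probability of $q$ conditional on $\mathcal N_k$. For other $q$, the sign is negative and the conditioning is on the complement of $\mathcal N_k$. None of these functions is identically zero, so (2) reduces to
$$
\sum_{q\in\mathcal N_k}m(\mathbf a,q)c_T(q)=\sum_{q\notin\mathcal N_k}m(\mathbf a,q)c_T(q),\qquad k=k(T,a_{T-1}).
$$
Take any $q\in\mathcal N_k$ and $q'\notin\mathcal N_k$, and let $\eta_q,\eta_{q'}\to\infty$. This gives $m(\mathbf a,q)=m(\mathbf a,q')$. Hence $m(\mathbf a,\cdot)$ is constant, a contradiction. ∎

### 3.4 The role of symmetry

Section 4 of DHW extends their construction to every model whose static version has a sufficient statistic for $A$ that is symmetric in time.

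Suppose that $z_t$ does not involve the lagged choice. By (1), the factor of $p(y)$ that depends on $\eta$ is then determined by the number of times each alternative is chosen and by the sequence of nests. These form a sufficient statistic that is free of parameters. Conditioning on it gives an ordinary conditional logit within nests, which is informative with two periods.

The one thing this statistic lacks is symmetry, since it records the order of the nests. Theorem 1 therefore shows that symmetry cannot be replaced by the existence of an informative static conditional likelihood.

## 4 Rates of convergence

### 4.1 The leading case

From now on there is an outside option $0$ and one nest $\{1,\dots,J\}$, with $J\ge2$ and parameter $\rho$. We set $A_0=0$, $z_t(0,\cdot)=0$ and
$$
z_t(q,Y_{t-1},X,\theta)=\gamma_q\mathbf 1\{Y_{t-1}=q\}+\beta X_{tq},\qquad q\ge1 .
$$
We parameterize by $\theta=(\bar\beta,\bar\gamma_1,\dots,\bar\gamma_J,\rho)$, where $\bar\beta=\beta/\rho$ and $\bar\gamma_q=\gamma_q/\rho$. When $X_{tq}$ is a price, $|\gamma_q/\beta|$ is the money value of habit. Dropping the nest index, (1) becomes
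$$
p_t(0|a)=\frac1{1+L_{t,a}^\rho},\qquad p_t(q|a)=\pi_t(q|a)\,\eta_q\,G(L_{t,a}),\qquad G(L)=\frac{L^{\rho-1}}{1+L^\rho}, \tag{3}
$$
with $\pi_t(q|a)=\exp(\bar\gamma_q\mathbf 1\{a=q\}+\bar\beta x_{tq})$.

**Assumption 2** (Parameter space and sampling). Fix $B>0$.

(i) $\theta$ lies in a compact rectangle $\Theta$ with nonempty interior, on which $\bar\beta\ne0$, all $\bar\gamma_q>0$, and $0<\rho<1$.

(ii) The law of $W$ is fixed. Given $Y_0$, the vector $X$ has a bounded density supported in $[-B,B]^{TJ}$.

(iii) The law of $A$ given $W$ is restricted only by $P(\|A\|_\infty\le B\mid W)\ge1/2$.

**Assumption 3** (Support). The events $Y_0=0$ and $Y_0=1$ have positive probability. Given either one, the density of $(X_1,X_2,X_3)$ is bounded away from zero near some point $(x^*,x^*,x^*)$.

Let $\mathcal P$ be the class of models in Assumption 2. A sequence $r_n$ is a *lower bound* for a scalar $\psi(\theta)$ if, for some $c>0$,
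$$
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P}P\big(|\hat\psi-\psi(\theta)|\ge cr_n\big)>0 .
$$
It is the *minimax rate* if, in addition, some estimator has error $O_P(r_n)$ uniformly over $\mathcal P$.

### 4.2 Main results

**Theorem 2.** *Let $T=3$, and let Assumptions 2 and 3 hold.*

*(a) The minimax rate for each of $\bar\beta$, $\bar\gamma_q$ and $\gamma_q/\beta$ is $n^{-1/(Q+1)}$. The same is true when $\rho$ is known and equals any number in $(0,1)$.*

*(b) The minimax rate for each of $\rho$, $\beta$ and $\gamma_q$ is $n^{-3/(4Q+1)}$.*

*The lower bounds do not require Assumption 3.*

**Theorem 3.** *Let $T\ge1$, and let Assumption 2 hold. Take an interior point $\theta_0$ of $\Theta$, with nesting parameter $\rho_0$, at which $\bar\gamma_q+B|\bar\beta|\le R$ for all $q$. There is a finite $\mu=\mu(T,\rho_0,R)>0$, not depending on $Q$, such that*
$$
n^{-\mu/(2\mu+Q-2)}
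$$
*is a lower bound for every parameter listed in Theorem 2.*

Under Assumptions 2 and 3 and for fixed $T\ge3$, the best exponent for $\gamma_q/\beta$ thus lies between $1/(Q+1)$ and $\mu/(2\mu+Q-2)$. It is of exact order $1/Q$. We do not determine $\mu$, nor the exact exponent for $T\ge4$.

### 4.3 Lower bounds

Write $\|m\|=\max_y|m(y)|$ and $\|F\|_U=\sup_{\eta\in U}|F(\eta)|$. Positive constants $c$ and $C$ may change between lines, but do not depend on $w$, $m$, $n$ or $\epsilon$.

Consider a line $\theta_\epsilon=\theta_0+\epsilon v$ in $\Theta$. Let $F^\epsilon_m$ denote $F_m$ under $\theta_\epsilon$, always as a function of $\eta$. Then
$$
|F^\epsilon_m(\eta)-F^0_m(\eta)|\le C\epsilon\|m\|\qquad\text{for all positive }\eta. \tag{4}
$$
To see this, note that $\log L_{t,a}$ and the within-nest shares have bounded derivatives in $(\bar\beta,\bar\gamma)$. The derivative of the nest probability in $\rho$ is $L^\rho\log L/(1+L^\rho)^2$, which is also bounded.

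The next lemma hides a change in $\theta$ by a change in the distribution of the fixed effects, except on a small set of covariate values.

**Lemma 2.** *Let $U\subset(0,\infty)^J$ contain $\mathbf 1=(1,\dots,1)$. Let $d(w)\ge0$ be measurable, with $P(d(W)\le s)\le Cs^\kappa$ for all $s>0$. Suppose that, whenever $d(w)>0$, the history probabilities under $\theta_0$ are linearly independent on $U$ and*
$$
d(w)\,\|F^\epsilon_m-F^0_m\|_U\le C_0\,\epsilon\,\|F^0_m\|_U \tag{5}
$$
*for all $m$ and all small $\epsilon>0$. Then $n^{-1/(2+\kappa)}$ is a lower bound for any smooth $\psi$ whose derivative at $\theta_0$ in the direction $v$ is nonzero.*

**Proof.** Let $N=Q^T$, and let $p^\epsilon(\eta)\in\mathbb R^N$ be the vector of history probabilities.

First suppose that $d(w)\ge4NC_0\epsilon$. We use the classical maximal-volume choice of basis. Choose $\eta^1,\dots,\eta^N\in U$ so that $|\det(p^0(\eta^1),\dots,p^0(\eta^N))|$ exceeds half of its supremum. Taking the first such tuple in a countable dense set makes the choice measurable in $w$. Let $m_1,\dots,m_N$ be the basis dual to the vectors $p^0(\eta^j)$. Cramer's rule gives $\|F^0_{m_j}\|_U\le2$.

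With $\delta_\eta$ a point mass, define
$$
\lambda_1=\tfrac12\delta_{\mathbf 1}+\tfrac1{2N}\sum_j\delta_{\eta^j},\qquad
c_j=\int(F^\epsilon_{m_j}-F^0_{m_j})\,d\lambda_1,\qquad
\lambda_0=\lambda_1+\sum_jc_j\delta_{\eta^j}.
$$
By the definition of the dual basis, $\int p^0\,d\lambda_0=\int p^\epsilon\,d\lambda_1$. Summing the coordinates shows that $\lambda_0$ has total mass one. By (5), $|c_j|\le1/(2N)$. Thus $\lambda_0$ and $\lambda_1$ are probability measures that put mass at least $1/2$ on $A=0$. The pairs $(\theta_0,\lambda_0)$ and $(\theta_\epsilon,\lambda_1)$ generate the same law of $Y$ given $w$.

For all other $w$, put $\lambda_0=\lambda_1=\delta_{\mathbf 1}$. The history probabilities are then bounded away from zero, so the conditional Kullback–Leibler divergence is at most $C\epsilon^2$.

The divergence between the two laws of the sample is therefore at most $Cn\epsilon^{2+\kappa}$. Take $\epsilon=cn^{-1/(2+\kappa)}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. As in Le Cam's two-point method (Tsybakov, 2009, Chapter 2), any estimator then errs by at least $|\psi(\theta_\epsilon)-\psi(\theta_0)|/2$ with probability at least $1/4$ under one of the two laws. ∎

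To apply the lemma we need quantitative versions of Theorem 1. In the three propositions below, the parameter value is fixed and satisfies the sign restrictions of Assumption 2(i). The bounds hold for all $y_0$ and all $x\in[-B,B]^{TJ}$. Proofs are in the appendices.

**Proposition 1.** *Let $T=3$ and $U=[1,2]^J$. Then $\|x_2-x_3\|\,\|m\|\le C\|F_m\|_U$.*

Identify linear forms with their coefficient vectors. For each $a$, write
$$
L_{1,y_0}=\lambda_a(L_{2,a}+\tau_aZ_a), \tag{6}
$$
where $\lambda_a>0$, $\tau_a\ge0$, and $Z_a$ is a unit vector orthogonal to $L_{2,a}$. Let $\tau(w)=\min_a\tau_a$.

**Proposition 2.** *Let $T=3$ and $U=[1,2]^J$. Let $\rho_0$ be irrational, and let $\theta_\epsilon$ change only $\rho$. If $x_2\ne x_3$, then (5) holds with $d(w)=\|x_2-x_3\|+\tau(w)^3$.*

Finally, define
$$
\Delta(x)=\min\Big\{1,\ \max_{2\le q\le J}\ \min_{t\ne s,\ a,\,b}\Big|\log\frac{\pi_t(q|a)}{\pi_t(1|a)}-\log\frac{\pi_s(q|b)}{\pi_s(1|b)}\Big|\Big\}.
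$$

**Proposition 3.** *Let $T\ge1$, $U=(0,\infty)^J$ and $\bar\gamma_q+B|\bar\beta|\le R$ for all $q$. There is $\mu=\mu(T,\rho,R)>0$ such that $\Delta(x)^\mu\|m\|\le C\|F_m\|_U$.*

**Proof of the lower bounds in Theorem 2.** For (a), move only $\bar\beta$ or only $\bar\gamma_q$, and take $d(w)=\|x_2-x_3\|$. Proposition 1 and (4) give linear independence and (5). The bounded density gives $\kappa=J$, so $2+\kappa=Q+1$.

For (b), choose an interior $\theta_0$ with $\rho_0$ irrational, and move only $\rho$. This also moves $\beta=\rho\bar\beta$ and $\gamma_q=\rho\bar\gamma_q$. Take $d$ from Proposition 2, and set it to zero on the null set $x_2=x_3$.

If $\tau(w)\le s^{1/3}$, then by (6) each of the $J-1$ differences $(x_{1q}-x_{2q})-(x_{11}-x_{21})$ lies within $Cs^{1/3}$ of one of finitely many constants. Hence $P(d(W)\le s)\le Cs^{J+(J-1)/3}$, and $2+\kappa=(4Q+1)/3$. ∎

**Proof of Theorem 3.** Take $d=\Delta^\mu$ and move one coordinate of $\theta$. Proposition 3 and (4) give linear independence and (5).

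Fix the prices of good $1$. If $\Delta(x)\le s<1$, then for every $q\ge2$ the vector $(x_{1q},\dots,x_{Tq})$ lies in a finite union of slabs of width $O(s)$. Hence $P(\Delta(X)\le s)\le Cs^{J-1}$. Lemma 2 applies with $\kappa=(Q-2)/\mu$. ∎

### 4.4 Estimators that attain the bounds

We now complete the proof of Theorem 2. All orders of magnitude in this subsection are uniform in $\eta$ and over $\mathcal P$.

**Proof of the upper bound in Theorem 2(a).** We apply the exchange of Honoré and Kyriazidou (2000) within the nest. Fix distinct goods $a,b\ge1$. Keep the units with
$$
Y_0=0,\qquad\|X_2-X_3\|\le h,\qquad Y\in\{(a,b,a),(b,a,a)\}.
$$
Let $V=x_{1a}-x_{1b}-x_{2a}+x_{2b}$. Since $|d\log G/d\log L|\le1$, equation (3) gives
$$
\frac{p(a,b,a)}{p(b,a,a)}=e^{\bar\beta V-\bar\gamma_a}\,\frac{G(L_{2,a})G(L_{3,b})}{G(L_{2,b})G(L_{3,a})}=e^{\bar\beta V-\bar\gamma_a+O(h)}.
$$

On this subsample, fit a binary logit for $\mathbf 1\{Y_1=a\}$ with regressors $(V,-1)$. Maximize over the projection of $\Theta$, and divide the log-likelihood by $nh^J$. Its score at the truth has mean $O(h)$ and variance $O(1/(nh^J))$.

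The negative Hessian is at least a constant times the normalized second-moment matrix of the regressors. By Assumptions 2(iii) and 3, the mean of this matrix has eigenvalues bounded away from zero. Its entries have variance $O(1/(nh^J))$. Strong concavity then bounds the estimation error by $O_P(h+(nh^J)^{-1/2})$. Take $h=n^{-1/(Q+1)}$. ∎

The exchange just used carries no information on $\rho$. For that we compare histories that visit the outside option.

**Proof of the upper bound in Theorem 2(b).** Define
$$
D=x_{11}-x_{21},\qquad e_q=x_{1q}-x_{2q}-D,\qquad s_q=e^{\bar\beta e_q}-1 .
$$
Suppose for the moment that $y_0=1$ and $x_3=x_2$. Let $\sigma_q=\pi_2(q|1)\eta_q/L_{2,1}$ and $\bar s=\sum_q\sigma_qs_q$, so that $L_{1,1}/L_{2,1}=e^{\bar\beta D}(1+\bar s)$. With $f(\eta)=\sum_{q\ge1}p(0,1,q)$, equation (3) gives, for $q\ge1$,
$$
p(0,1,q)=f\sigma_q,\qquad p(1,0,q)=f\sigma_q\,e^{\rho\bar\beta D+\bar\gamma_1\mathbf 1\{q\ne1\}}(1+\bar s)^{\rho-1}. \tag{7}
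$$

The last factor depends on the fixed effects. However, weighting by a function of $Y_3$ can multiply either group of histories by any affine function of $\bar s$. We can therefore use the Padé identity
$$
(1+\bar s)^{\rho-1}\big(1+(1-\tfrac\rho2)\bar s\big)=1+\tfrac\rho2\bar s+O(|\bar s|^3). \tag{8}
$$
For a trial value $r$ of $\rho$, put
$$
m_r(y)=\sum_{q\ge1}\Big[\mathbf 1\{y=(1,0,q)\}\,e^{-r\bar\beta D-\bar\gamma_1\mathbf 1\{q\ne1\}}\big(1+(1-\tfrac r2)s_q\big)-\mathbf 1\{y=(0,1,q)\}\big(1+\tfrac r2s_q\big)\Big].
$$
Let $\mathcal R$ be the event
$$
Y_0=1,\qquad\|X_2-X_3\|\le h,\qquad\max_q|e_q|\le h^{1/3},\qquad D>0 .
$$
Its probability is of order $v_h=h^{J+(J-1)/3}$. On $\mathcal R$, replacing $x_3$ by $x_2$ changes the history probabilities by $O(h)$. Equations (7) and (8) therefore give
$$
F_{m_r}(\eta)=f(\eta)\big(e^{(\rho-r)\bar\beta D}-1\big)+O\big(h^{1/3}|r-\rho|+h\big).
$$

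The leading term has the same sign throughout $\mathcal R$, and $E[\mathbf 1_{\mathcal R}fD]\ge cv_h$ by Assumptions 2(iii) and 3. Thus $M(r)=E[\mathbf 1_{\mathcal R}m_r]/v_h$ satisfies $M(\rho)=O(h)$ and, for small $h$,
$$
|M(r)|\ge c|r-\rho|-Ch .
$$

Let $\hat M(r)$ be the sample analogue, with $(\bar\beta,\bar\gamma_1)$ estimated as in part (a). The function $m_r$ and its first derivatives in $(r,\bar\beta,\bar\gamma_1)$ are bounded. The first-step estimates therefore contribute an error of $O_P(n^{-1/(Q+1)})$. The remaining sampling error is bounded, uniformly in $r$, by its absolute value at one point plus the integral of its absolute derivative. Both terms are $O_P((nv_h)^{-1/2})$.

Take $h=n^{-3/(4Q+1)}$. Then $(nv_h)^{-1/2}=h$, and $n^{-1/(Q+1)}\le h$ because $Q\ge3$. A minimizer $\hat\rho$ of $|\hat M|$ over the range of $\rho$ in $\Theta$ thus has error $O_P(h)$. Multiplying the estimates from (a) by $\hat\rho$ gives the same rate for $\beta$ and $\gamma_q$. ∎

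## 5 Conclusion

The exact moment conditions of DHW do not survive nesting. Generically they vanish at every panel length, even though the static model retains a conditional likelihood. In the leading case, the resulting loss of precision is polynomial in $n$ and grows with the number of alternatives, whatever estimator is used.

Some questions are left open. We have exact rates only for three periods and one nest of inside goods. Smooth dependence of the fixed effects on prices may permit faster rates. Finally, our results concern the nested logit, and other departures from IIA may still admit moment conditions in long panels.

## Appendix A. Proofs of Propositions 1 and 2

Throughout this appendix, $T=3$ and $U=[1,2]^J$. Write $L=L_{1,y_0}$, $K_a=L_{2,a}$ and $H_a=L_{3,a}$. Since $J\ge2$ and every $\bar\gamma_q$ is positive, the forms $K_0,\dots,K_J$ are pairwise nonproportional. So are $H_0,\dots,H_J$.

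### A.1 Auxiliary results

Poles are used to study logit moment conditions by Dano (2023). Our probabilities are not rational in $\eta$, but they are rational in a suitable parameter along each ray. Define the linear forms
$$
\ell_{ab}=\sum_{q\ge1}\big[m(a,b,q)-m(a,b,0)\big]\pi_3(q|b)\,\eta_q .
$$
Then $\Psi(u,\eta)=(1+uL^\rho)F_m(u^{1/\rho}\eta)$ satisfies
$$
\Psi=\sum_{a,b}g_a\,P_{ab}\Big[m(a,b,0)+\frac{uH_b^\rho}{1+uH_b^\rho}\,\frac{\ell_{ab}}{H_b}\Big]. \tag{9}
$$
Here $g_0=1$, $g_a=uL^{\rho-1}\pi_1(a|y_0)\eta_a$ for $a\ge1$, and
$$
P_{a0}=\frac1{1+uK_a^\rho},\qquad P_{ab}=\frac{\pi_2(b|a)\eta_b}{K_a}\,\frac{uK_a^\rho}{1+uK_a^\rho}\quad(b\ge1).
$$

**Lemma 3.** *Uniformly in $w$, we have $\|m\|\le C\big(\|F_m\|_U+\max_{a,b}\|\ell_{ab}\|\big)$.*

**Proof.** Suppose first that $m$ does not depend on $y_3$ and that $F_m=0$. For generic $\eta$, the points $u=-K_a^{-\rho}$ are distinct. The residues of (9) at these points give
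$$
\sum_{b\ge1}[m(a,b)-m(a,0)]\,\pi_2(b|a)\eta_b=0 .
$$
So $m$ depends only on $y_1$, and $\sum_am(a)g_a=0$ forces $m=0$.

This holds for every $w$. By compactness, $\|m\|\le C\|F_m\|_U$ for all $m$ that do not depend on $y_3$. A general $m$ is within $C\max\|\ell_{ab}\|$ of such a function. ∎

**Lemma 4.** *Let $H$ be a form with positive coefficients, and let $j\in\{0,1\}$. Put $r=(L/H)^\rho$ and $r_a=(K_a/H)^\rho$. Define*
$$
\phi_a=\begin{cases}r^{\mathbf 1\{a\ne0\}}&\text{if }K_a\text{ is proportional to }H,\\[2pt] r^{\mathbf 1\{a\ne0\}}\,r_a^{\,j}/(1-r_a)&\text{otherwise.}\end{cases}
$$
*Then $\phi_0,\dots,\phi_J$ are linearly independent over the rational functions of $\eta$.*

**Proof.** Suppose that $\sum_af_a\phi_a=0$ with rational $f_a$. If $K_a$ is proportional to neither $H$ nor $L$, its branch change alters $\phi_a$ and no other term. Hence $f_a=0$.

At most two indices remain: $a'$ with $K_{a'}\propto H$, and $a''$ with $K_{a''}\propto L$. A nontrivial relation requires that both exist and differ, and it makes $\phi_{a''}/\phi_{a'}$ rational. This ratio is a constant multiple of $r_{a''}^k/(1-r_{a''})$ for an integer $k$, and $r_{a''}$ is not constant. Invariance under the branch change of $L$ would give $\omega^k(1-r_{a''})=1-\omega r_{a''}$, where $\omega=e^{2\pi i\rho}$. This forces $\omega=1$, a contradiction. ∎

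Let $\chi_{ab}$ be the value of $g_aP_{ab}$ at $u_b=-H_b^{-\rho}$. If $K_a\ne H_b$, substitution shows that $\chi_{ab}$ is a nonzero rational function times $\phi_a$, where $H=H_b$ and $j=\mathbf 1\{b\ne0\}$.

### A.2 Proof of Proposition 1

**Step 1: If $x_2\ne x_3$ and $F_m=0$, then $m=0$.** Call $(a,b)$ a *tie* if $K_a=H_b$. This means
$$
\bar\beta(x_3-x_2)=\bar\gamma_a\iota_a-\bar\gamma_b\iota_b,
$$
where $\iota_q$ is the $q$th unit vector and $\bar\gamma_0\iota_0=0$. The signs of the coordinates of this nonzero vector determine $a$ and $b$. So there is at most one tie, say $(a^*,b^*)$.

Consider any $b$ other than $b^*$, or any $b$ at all if there is no tie. For generic $\eta$, the residue of (9) at $u_b$ gives $\sum_a\chi_{ab}\ell_{ab}=0$. By Lemma 4, $\ell_{ab}=0$ for all $a$.

At $u_{b^*}$, only the term $(a^*,b^*)$ can have a double pole. Hence $\ell_{a^*b^*}=0$, and so $\ell_{a^*b}=0$ for all $b$. The terms with $a=a^*$ now contribute a rational multiple of $\phi_{a^*}$ to the limit of $(1+uH_{b^*}^\rho)\Psi$ at $u_{b^*}$. Thus $\sum_{a\ne a^*}\chi_{ab^*}\ell_{ab^*}$ is a rational multiple of $\phi_{a^*}$. Lemma 4 shows that these $\ell_{ab^*}$ vanish too, and Lemma 3 gives $m=0$.

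**Step 2: Passing to a limit.** Suppose that the proposition fails. Then there is a sequence of pairs $(w,m)$ with $\|m\|=1$, $\delta=\|x_3-x_2\|>0$ and $\|F_m\|_U=o(\delta)$. We suppress the sequence index.

Pass to a subsequence along which $y_0$ is constant, $x$ and $m$ converge, and $(x_3-x_2)/\delta\to v\ne0$. Step 1, applied to the limit, forces $\delta\to0$. For each $b$,
$$
\frac{1-(K_b/H_b)^\rho}{\delta}\longrightarrow\rho\bar\beta\sum_{q\ge1}v_q\frac{\pi_2(q|b)\eta_q}{K_b}, \tag{10}
$$
where the right side is evaluated at the limiting prices. It is a nonzero rational function. Let $U'$ be the set of interior points of $U$ at which these limits are nonzero and the limiting values of $K_0,\dots,K_J$ are distinct. This set is open and dense in $U$.

**Step 3: Extracting the residues.** Fix $\eta\in U'$. The function
$$
u\mapsto\Psi(u,\eta)\prod_a(1+uK_a^\rho)(1+uH_a^\rho)
$$
is a polynomial of bounded degree. It is $o(\delta)$ on an interval around $1$, so it is also $o(\delta)$ at $u_b$. Its value there is
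$$
-\frac1{H_b}\prod_a\big(1-(K_a/H_b)^\rho\big)\prod_{a\ne b}\big(1-(H_a/H_b)^\rho\big)\sum_a\chi_{ab}\ell_{ab}.
$$
By (10), the factor in front of the sum has exact order $\delta$. Hence $\sum_a\chi_{ab}\ell_{ab}\to0$ pointwise on $U'$.

Fix $b$, and consider the functions $\chi_{ab}\eta_q$ for $a\ne b$ together with $\delta\chi_{bb}\eta_q$, where $q=1,\dots,J$. They converge pointwise on $U'$. By (10) and Lemma 4, their limits are linearly independent over $\mathbb R$. Choose finitely many points of $U'$ at which the limiting evaluation matrix is invertible. Evaluating there gives $\ell_{ab}\to0$ for $a\ne b$, and $\ell_{bb}/\delta\to0$. Lemma 3 now yields $\|m\|\to0$, a contradiction. ∎

### A.3 Proof of Proposition 2

Call $m$ *reduced* if $m(a,b,q)=m(a,b,0)$ whenever $1\le a<b$. The main work is the following bound.

**Lemma 5.** *If $\rho$ is irrational, $x_2=x_3$ and $m$ is reduced, then $\tau(w)^3\|m\|\le C\|F_m\|_U$.*

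**Proof.** We may assume that $\tau=\tau(w)>0$. We use two facts about polynomials of bounded degree, both of which follow from compactness.

* Coefficient norms satisfy $\|fg\|\ge c\|f\|\|g\|$.
* By Lemma 1, the coefficients of $\Phi$ are bounded by $C\sup_U|\Phi(\eta,\Lambda_1^\rho,\dots,\Lambda_r^\rho)|$. The constant is uniform over any compact family of tuples of pairwise nonproportional forms with positive coefficients.

**Step 1: Independent variables.** Set $u=1$ and $H_b=K_b$ in (9), and write $v_a=1+K_a^\rho$. Fix a small $\tau_*>0$, to be chosen below. We express $L^{\rho-1}$ as $(v_k-1)\Omega$ with $\Omega$ rational, either exactly or approximately.

If $\tau\ge\tau_*$, introduce an additional index $k=*$, and put $v_*=1+L^\rho$ and $\Omega=1/L$. The expression is exact. Put $E=\|F_m\|_U$.

If $\tau<\tau_*$, let $k$ attain the minimum that defines $\tau$, and write $L=\lambda(K_k+\tau Z)$ as in (6). The number $\lambda$ is bounded above and away from zero. Put
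$$
\Omega=\frac{\lambda^{\rho-1}}{K_k}\sum_{j=0}^3c_j\Big(\frac{\tau Z}{K_k}\Big)^j,\qquad c_j=\binom{\rho-1}{j}.
$$
The error in $L^{\rho-1}$ is $O(\tau^4)$ on $U$. Put $E=\|F_m\|_U+\tau^4\|m\|$. In this case the constants below do not depend on $\tau_*$, once $\tau_*$ is small.

In both cases, (9) becomes a Laurent polynomial in the $v$'s that is $O(E)$ on $U$. Its coefficients are rational in $\eta$, and $\Omega$ is bounded away from zero on $U$. After clearing denominators, the second fact shows that each coefficient is $O(E)$ on $U$.

**Step 2: Reading off coefficients.** Let $\bar g_0=1$ and $\bar g_a=-\Omega\pi_1(a|y_0)\eta_a$ for $a\ge1$. Let $d_{a0}=1$ and $d_{ab}=-\pi_2(b|a)\eta_b/K_a$ for $b\ge1$. These functions are bounded away from zero on $U$. Up to sign, the coefficients of $v_a^{-2}$ and of $v_a^{-1}v_b^{-1}$, for $a\ne b$, are
$$
\bar g_ad_{aa}\frac{\ell_{aa}}{K_a}\qquad\text{and}\qquad\bar g_ad_{ab}\frac{\ell_{ab}}{K_b}+\bar g_bd_{ba}\frac{\ell_{ba}}{K_a}.
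$$
The first gives $\ell_{aa}=O(E)$. If $1\le a<b$, then $\ell_{ab}=0$ because $m$ is reduced, so the second gives $\ell_{ba}=O(E)$. For $a=0<b$, it gives
$$
\pi_1(b|y_0)\,\Omega\,\ell_{b0}+\pi_2(b|0)\,\frac{\ell_{0b}}{K_b}=O(E). \tag{11}
$$

If $\tau\ge\tau_*$, the coefficient of $v_*v_0^{-1}v_b^{-1}$ shows that $\ell_{b0}=O(E)$. Then (11) and Lemma 3 finish the proof in this case.

**Step 3: The order three cannot be improved.** Let $\tau<\tau_*$. Use $\zeta=K_k$ as one coordinate, and an orthonormal basis of the forms orthogonal to $K_k$ as the others. The form $Z$ does not involve $\zeta$. Write $\ell_{b0}=\nu\zeta+\ell'$ with $\ell'$ free of $\zeta$, and expand
$$
\Pi=\ell_{b0}\sum_{j=0}^3c_j\tau^jZ^j\zeta^{3-j}=\sum_i\Pi_i\zeta^i .
$$
Multiplying (11) by $\zeta^4K_b$ gives $K_b\Pi+c'\zeta^4\ell_{0b}=O(E)$ for a bounded number $c'$.

If $b=k$, then $K_b=\zeta$, and $\Pi_0,\Pi_1,\Pi_2$ are $O(E)$ directly. If $b\ne k$, the part of $K_b$ that is free of $\zeta$ has norm bounded away from zero. Comparing the coefficients of $1$, $\zeta$ and $\zeta^2$ in turn gives the same conclusion. Now
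$$
\Pi_1=\tau^2Z^2\,(c_2\ell'+c_3\tau\nu Z),\qquad\Pi_2=\tau Z\,(c_1\ell'+c_2\tau\nu Z),
$$
and
$$
c_1c_3-c_2^2=\frac{\rho(1-\rho)^2(2-\rho)}{12}\ne0 .
$$
By the first fact, both $\ell'$ and $\tau\nu$ are $O(E/\tau^2)$. Hence $\ell_{b0}=O(E/\tau^3)$, and (11) gives the same bound for $\ell_{0b}$. Lemma 3 yields
$$
\tau^3\|m\|\le C\big(\|F_m\|_U+\tau^4\|m\|\big).
$$
Choosing $\tau_*\le1/(2C)$ absorbs the last term. ∎

**Proof of Proposition 2.** Let $\delta=\|x_2-x_3\|>0$, and let $\bar F$ denote $F$ at the prices $(x_1,x_2,x_2)$. For $1\le a<b$ and $q\ge1$, consider the function
$$
\frac{\mathbf 1\{y=(a,b,q)\}}{\pi_1(a|y_0)\pi_2(b|a)\pi_2(q|b)}-\frac{\mathbf 1\{y=(b,a,q)\}}{\pi_1(b|y_0)\pi_2(a|b)\pi_2(q|a)} .
$$
By (3), it is a valid moment function at the prices $(x_1,x_2,x_2)$, for every value of $\rho$.

Any $m$ can be written as $m'+m''$, where $m'$ is a combination of these functions, $m''$ is reduced, and $\|m'\|+\|m''\|\le C\|m\|$. By Proposition 1,
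$$
\delta\,(\|m\|+\|m'\|+\|m''\|)\le C\|F^0_m\|_U. \tag{12}
$$

Since $\bar F^\epsilon_{m'}=0$ for every $\epsilon$, and the mixed derivatives of $p(y)$ in $(\rho,x_3)$ are bounded on $U$,
$$
\|F^\epsilon_{m'}-F^0_{m'}\|_U\le C\epsilon\delta\|m'\|\le C\epsilon\|F^0_m\|_U .
$$
For the reduced part, Lemma 5 and (12) give
$$
\tau^3\|m''\|\le C\|\bar F^0_{m''}\|_U=C\|\bar F^0_m\|_U\le C\big(\|F^0_m\|_U+\delta\|m\|\big)\le C\|F^0_m\|_U .
$$
Together with (4) and (12), this shows that
$$
(\delta+\tau^3)\,\|F^\epsilon_{m''}-F^0_{m''}\|_U\le C\epsilon\|F^0_m\|_U .
$$
Since $\delta+\tau^3$ is bounded, adding the bounds for $m'$ and $m''$ proves (5). ∎

## Appendix B. Proof of Proposition 3

We use the Łojasiewicz inequality in the following form (Bierstone and Milman, 1988, Theorem 6.4). Let $f$ and $g$ be real analytic near a compact box, and suppose that every zero of $f$ in the box is a zero of $g$. Then $|f|\ge c|g|^N$ on the box, for some $c,N>0$.

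**Step 1: Models with few goods.** Consider model (3) with $k$ inside goods, where $2\le k\le T+2$. Let the coefficients of the first-period form, and of the forms $L_{t,a}$ for $t\ge2$, be arbitrary numbers in $[e^{-R},e^R]$.

Let $\Gamma$ be the Gram determinant of the $(k+1)^T$ history probabilities in $L^2([1,2]^k)$. For each pair of these forms, take the sum of the squared $2\times2$ minors of their two coefficient vectors. Let $V$ be the product of these sums over all pairs.

Both $\Gamma$ and $V$ are analytic in the coefficients. If $V\ne0$, then Assumption 1 holds, and Theorem 1 gives $\Gamma\ne0$. Hence $\Gamma\ge cV^N$, where $N$ depends only on $(k,T,\rho,R)$. The eigenvalues of the Gram matrix are bounded above, so in this model
$$
\sup_\eta|F_m(\eta)|\ge cV^{N/2}\|m\|. \tag{13}
$$

**Step 2: Reduction to few goods.** Return to the model with $J$ goods. Choose a history $y^*$ with $|m(y^*)|=\|m\|$, and a good $q^*$ that attains the maximum in the definition of $\Delta(x)$. Let $S$ consist of $1$, $q^*$ and the inside goods in $y^*$. Then $2\le|S|\le T+2$.

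Let $\eta_q\to0$ for every $q\notin S$. The function $F_m$ converges to the corresponding function in the model on $S\cup\{0\}$, with $m$ and all forms restricted accordingly. The restriction of $m$ still has norm $\|m\|$.

Two restricted forms from different periods have a minor, in columns $1$ and $q^*$, of size at least $c\Delta(x)$. Two forms from the same period have a minor bounded away from zero, because the $\bar\gamma_q$ are positive. Thus $V\ge c\Delta(x)^{2M}$, where the number $M$ of pairs is bounded in terms of $T$ alone.

By (13), $\|F_m\|_U\ge c\Delta(x)^{NM}\|m\|$. Take $\mu$ to be the largest of $1$ and the values of $NM$ over $2\le k\le T+2$. This number does not depend on $Q$. ∎
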